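# The Size of the Intersection of Lightweight Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polylogarithmic factors, how many lightweight inclusions are needed in the worst case to express the intersection of lightweight ontologies, when the result may use any number of auxiliary classes and properties. Two class hierarchies of total size $m$ may require $\Omega(m^2/\log^6 m)$ inclusions. For a fixed number of operands with fixed depth bounds, each at least 2, the paper finds the exact exponent of $m$. It is $2-1/d$ for two operands of depth $d$, it is $2-1/k$ for $k$ operands of depth 2, and it is already 2 for three operands of depth 3. The upper bounds allow disjointness and cardinality constraints, whereas the lower bounds use only subset constraints between classes.

## 1 Introduction

In this paper, we study how compactly one can write down what several ontologies have in common. Casanova and Magalhães (2018) define an algebra of ontologies and implement it for *lightweight ontologies*, which have the expressive power of DL-Lite core with number restrictions (Artale et al., 2009). Their *intersection* operation returns the constraints that follow from both operands, as required to design a mediated schema. Their procedure lists common consequences, possibly quadratically many, and then removes redundant ones.

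Consider a designer who wants a smaller result. The obvious remedy is to allow auxiliary terms, which are hidden from the user by a final projection. Union, deprecation and projection then never need more constraints than their operands have. The simplest examples of a quadratic intersection also shrink to linear size. One may therefore hope for an implementation of intersection whose output is always nearly linear.

We show that no such implementation exists. There are two class hierarchies of total size $m$ whose intersection requires $\Omega(m^2/\log^6 m)$ lightweight inclusions, whatever auxiliary terms are used. The best bound for two operands that we can extract from earlier work is $\Omega(m^{3/2}/\log m)$; see Section 7. Counting descriptions cannot prove our bound, since the operands are themselves a short description of their intersection.

Consider now a designer whose ontologies are shallow, in the sense that consequences have short derivations. Here auxiliary terms can save a polynomial factor. We give a procedure that obtains this saving, and we prove that its exponent is optimal. We also identify exactly when no polynomial saving is possible in the worst case. These results cover every fixed number of operands and every list of depth bounds, each at least 2.

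The remaining sections proceed as follows. Section 2 gives the definitions and the main theorem. Section 3 contains two examples. Section 4 reduces implication to reachability. Section 5 describes the procedure, and Section 6 constructs the hard instances. Section 7 compares the results with earlier work, and Section 8 concludes. The appendix contains the proofs of the theorems.

## 2 A Formal Framework

### 2.1 A Review of Lightweight Ontologies

A *vocabulary* is a finite set of atomic concepts (*classes*) and atomic roles (*properties*). A *role* $p$ is an atomic role $P$ or its inverse $P^-$, with $(P^-)^-=P$. A *basic concept* is a class or a restriction $(\ge n\ p)$, with $n\ge1$. The restriction denotes the individuals that have at least $n$ $p$-successors.

A *lightweight inclusion* has the form $e\sqsubseteq f$, where $e$ is a basic concept and $f$ is $\bot$, a basic concept or a negated basic concept. A *lightweight ontology* is a pair $(V,\Sigma)$, where $\Sigma$ is a finite set of lightweight inclusions in the vocabulary $V$. We write $\Sigma\models\sigma$ when $\sigma$ holds in all models of $\Sigma$, finite or infinite.

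A *hierarchy* is a lightweight ontology without properties whose constraints are inclusions between classes and form an acyclic graph. It implies $C\sqsubseteq D$ iff this graph has a path from $C$ to $D$. Paths may have length 0, and logarithms are to base 2.

### 2.2 Presentations and Depth

**Definition 1**: Let $F=(O_1,\dots,O_k)$ be a *family* of lightweight ontologies, with $k\ge2$ and $O_i=(V_i,\Sigma_i)$. Let $U=\bigcup_iV_i$ and $V=\bigcap_iV_i$.

(i) The *size* of $F$ is $|U|+\sum_i|\Sigma_i|$.

(ii) A *common consequence* is a lightweight inclusion in $V$ that every $\Sigma_i$ implies.

(iii) A lightweight ontology $(W,\Gamma)$, with $W\supseteq V$, is *sound* for $F$ iff every lightweight inclusion in $V$ that $\Gamma$ implies is a common consequence.

(iv) A sound ontology is a *presentation* of the intersection iff it implies all common consequences. We denote by $\mathrm{cost}(F)$ the least number of inclusions in a presentation. □

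For $k=2$ and $W=V$, this is the correctness requirement in Theorem 4 of Casanova and Magalhães (2018). To define depth, we use a sparse version of their constraint graphs.

**Definition 2**: Let $\Sigma$ be a finite set of lightweight inclusions in a vocabulary $U$.

(i) A *base* for $\Sigma$ is a finite set $B$ of basic concepts in $U$ that contains all classes of $U$, the restriction $(\ge1\ p)$ for each role $p$ in $U$, and all basic concepts that occur in $\Sigma$.

(ii) A *step inclusion* has the form $(\ge n'\ p)\sqsubseteq(\ge n\ p)$, where $n<n'$ are consecutive among the numbers that occur with $p$ in $B$.

(iii) The nodes of the graph $g(\Sigma,B)$ are the members of $B$ and their negations. For each $e\sqsubseteq f$, with $f\ne\bot$, that is in $\Sigma$ or is a step inclusion, the graph has the arc $(e,f)$ and the *dual* arc $(\bar f,\bar e)$. Here the bar adds or removes a negation. We write $e\to f$ when there is a path from $e$ to $f$. □

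**Definition 3**: The *base of a family* is the least set $B$ that is a base for all the $\Sigma_i$, in the vocabulary $U$. The *depth* of $O_i$ in the family is the largest finite distance between two nodes of $g(\Sigma_i,B)$. □

In a family of hierarchies, the depth of an operand is at most the length of its longest chain of inclusions. In general, the other operands affect the depth only through their restrictions $(\ge n\ p)$ with $n\ge2$.

### 2.3 Statement of the Main Result

Let $I(m;d_1,\dots,d_k)$ be the largest cost of a family of size at most $m$ in which $O_i$ has depth at most $d_i$. The value $d_i=\infty$ imposes no restriction.

**Theorem 1** (Size of the intersection): Fix $k\ge2$ and $2\le d_1\le\dots\le d_k\le\infty$. Write $I(m)=I(m;d_1,\dots,d_k)$ and $d=d_{k-1}$.

(i) If $d<\infty$ and $d_i=2$ for all $i\le k-2$, then, with $c=(k-1)(d-1)+1$,
$$\Omega\big(m^{2-1/c}/\log^{2c-1}m\big)\ \le\ I(m)\ \le\ O\big(m^{2-1/c}\big).$$

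(ii) If $k\ge3$ and $d_{k-2}\ge3$, then $\Omega(m^2/\log^4m)\le I(m)\le O(m^2/\log m)$.

(iii) If $d=\infty$, then $\Omega(m^2/\log^6m)\le I(m)\le O(m^2/\log m)$.

All lower bounds hold for families of hierarchies. The constants may depend on $k$ and on the finite $d_i$. □

The three cases are exhaustive. Note that the depth of the deepest operand never affects the exponent. Table 1 lists some values.

**Table 1.** The exponent of $m$ for $k$ operands, each of depth at most $d$.

| | $d=2$ | $d=3$ | $d=4$ | $d=\infty$ |
|---|---|---|---|---|
| $k=2$ | 3/2 | 5/3 | 7/4 | 2 |
| $k=3$ | 5/3 | 2 | 2 | 2 |
| $k=4$ | 7/4 | 2 | 2 | 2 |

## 3 Examples of the Use of Auxiliary Terms

**Example 1**: Let $X$ and $Y$ be disjoint sets of $n$ classes each. For $i=1,2$, let $O_i$ have a private class $Z_i$ and the constraints $x\sqsubseteq Z_i$ and $Z_i\sqsubseteq y$, for all $x\in X$ and $y\in Y$. The nontrivial common consequences are the $n^2$ inclusions $x\sqsubseteq y$. None follows from the others, so a presentation without auxiliary terms must list them all. However, $O_1$ is itself a presentation, with $2n$ inclusions. □

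Thus, without auxiliary terms, the answer is quadratic already at depth 2. The next example shows why it matters that the result be lightweight.

**Example 2**: Take a family of hierarchies and allow conjunction in the result. Create a class $C^i$ for each $C\in V_i$, and write $C^i\sqsubseteq D^i$ for each $C\sqsubseteq D$ in $\Sigma_i$. For each $C\in V$, add $C\sqsubseteq C^i$, for all $i$, and $C^1\sqcap\dots\sqcap C^k\sqsubseteq C$.

For fixed $k$, this ontology has linear size, and it implies all common consequences. It is also sound. Indeed, for each $A\in V$, it has a one-element model in which $C^i$ holds iff $\Sigma_i\models A\sqsubseteq C$, and $C\in V$ holds iff all the $C^i$ do. This model refutes each $A\sqsubseteq C$ that is not a common consequence. The model in which every class holds refutes all inclusions with $\bot$ or a negation. □

## 4 Implication and Constraint Graphs

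The first two propositions are variants of known facts (Artale et al., 2009; Casanova et al., 2010). We prove them in the form that we need.

**Definition 4**: Let $B$ be a base for $\Sigma$. A concept $e\in B$ is *empty* iff $\Sigma\models e\sqsubseteq\bot$. A *type* is a set $t\subseteq B$ such that:

(i) If $e\in t$, $f\in B$ and $(e,f)$ is an arc of $g(\Sigma,B)$, then $f\in t$.

(ii) There is no $e\sqsubseteq\neg f$ in $\Sigma$ with $e,f\in t$.

(iii) No member of $t$ is empty.

An integer $j\ge0$ *fits* $t$ at a role $p$ iff, for every $(\ge n\ p)\in B$, we have $(\ge n\ p)\in t$ exactly when $j\ge n$. We let $n(t,p)$ be the largest $n$ such that $(\ge n\ p)\in t$, or 0 if there is none. □

The members of $B$ to which an individual of a model belongs form a type, called the type of the individual. By (i), $n(t,p)$ fits $t$ at $p$.

**Proposition 1** (Realization): Let $t$ be a type and, for each role $p$, let $j_p$ fit $t$ at $p$. Then some model of $\Sigma$ has an individual of type $t$ with exactly $j_p$ $p$-successors, for each $p$.

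**Proof**

If $(\ge1\ p)$ is not empty, then neither is $(\ge1\ p^-)$, and we fix a type $t_p$ that contains $(\ge1\ p^-)$.

Build a tree whose nodes are labeled with types. The root has label $t$ and $j_p$ children through each role $p$. A child created through $p$ is a $p$-successor of its parent and has label $t_p$. It receives $n(t_p,p^-)-1$ children through $p^-$, and $n(t_p,p')$ children through every other role $p'$. A node receives a child through $p$ only if its label contains $(\ge1\ p)$, so the required type $t_p$ always exists.

Interpret each class as the set of nodes whose labels contain it. When the parent is counted, the number of $p$-successors of each node fits its label. Hence, each node belongs to exactly the members of $B$ in its label. By Definition 4, the tree is a model of $\Sigma$. □

**Proposition 2** (Reachability): Let $e\in B$ and let $f$ be a node of $g(\Sigma,B)$. Then $\Sigma\models e\sqsubseteq f$ iff $e$ is empty, or $f$ is the negation of an empty concept, or $e\to f$.

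**Proof**

Each condition is clearly sufficient. Conversely, assume that $\Sigma\models e\sqsubseteq f$ and that the first two conditions fail. For a nonempty $b\in B$, let $t(b)$ consist of the members of $B$ reachable from $b$. This set satisfies Definition 4(i) and is contained in the type of any instance of $b$, so it is a type.

If $f\in B$, Proposition 1 forces $f\in t(e)$. If $f=\neg b$, it shows that $t(e)\cup t(b)$ is not a type. Only Definition 4(ii) can fail, and the two offending concepts cannot lie in the same one of these types. Since arcs come with their duals, there is an arc $(u,\neg v)$ with $u\in t(e)$ and $v\in t(b)$. Therefore, $e\to u\to\neg v\to\neg b$. □

Now let $F$ be a family with base $B$. Let $A$ consist of the members of $B$ that use only the common vocabulary $V$, and let $A^\pm$ consist of these concepts and their negations. Define
$$R_i=\{(e,f)\in A\times A^\pm:\Sigma_i\models e\sqsubseteq f\},\qquad R_F=R_1\cap\dots\cap R_k .$$

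**Proposition 3** (Finite basis): The inclusions $e\sqsubseteq f$, for $(e,f)\in R_F$, imply all common consequences.

**Proof**

Let $e\sqsubseteq f$ be a common consequence that is not valid. Obtain $e'$ and $f'$ by rounding each number to one that occurs with the same role in $B$. In $e$, and in a negated $f$, round down to the nearest such number. If $f=(\ge n\ p)$, round up to the nearest one, and let $f'=\bot$ if there is none. Concepts without numbers are unchanged. Then $e\sqsubseteq e'$ and $f'\sqsubseteq f$ are valid.

We claim that $\Sigma_i\models e'\sqsubseteq f'$, for each $i$. Otherwise, let $t$ be the type of an individual that is in $e'$ but not in $f'$, in a model of $\Sigma_i$. Call $n$ a *demand* on $p$ if $e=(\ge n\ p)$ or $f=\neg(\ge n\ p)$. Let $j_p$ be the maximum of $n(t,p)$ and the demands on $p$. Since $t$ contains the rounded restriction of each demand, $j_p$ fits $t$ at $p$.

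If $f=(\ge n\ p)$, then $n(t,p)<n$, because $f'\notin t$. Moreover, a demand on $p$ then comes from $e$ and is less than $n$, because $e\sqsubseteq f$ is not valid. So $j_p<n$ in this case. In all cases, Proposition 1 gives a model of $\Sigma_i$ with an individual in $e$ but not in $f$, a contradiction.

Hence, $(e',f')\in R_F$, or else $f'=\bot$ and $(e',\neg e')\in R_F$. Either pair yields $e\sqsubseteq f$. □

## 5 Implementation of Intersection with Auxiliary Classes

### 5.1 From Networks to Presentations

A *network* for a relation $R\subseteq X\times Y$ is a directed graph with an *input* for each $x\in X$ and a separate *output* for each $y\in Y$. No arc enters an input or leaves an output, and input $x$ reaches output $y$ iff $(x,y)\in R$. The remaining nodes are *internal*. A *rectangle* of $R$ is a subset of $R$ of the form $S\times T$.

**Proposition 4**: A network for $R_F$ with $N$ arcs yields a presentation with at most $N$ inclusions.

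**Proof**

Read inputs and outputs as the concepts they stand for, internal nodes as new classes, and arcs as inclusions. These inclusions are lightweight. By Proposition 3, they imply all common consequences.

For soundness, take a model of any $\Sigma_i$ and restrict it to $V$. Interpret each new class as the union of the concepts whose inputs reach it. Since the model satisfies $e\sqsubseteq f$ for all $(e,f)\in R_F$, every arc is satisfied. So any inclusion in $V$ that follows from the arcs holds in every model of $\Sigma_i$. □

### 5.2 A Procedure for Shallow Operands

Assume the depth bounds of Theorem 1(i), and let $F$ have size $m$. The idea is to replace every operand but the last by a few rectangles and a few exceptional pairs. The last operand is then copied once for each combination of rectangles.

Procedure **SharedIntersection** has the following steps:

(1) Let $M=10m$ and $q=M^{1/c}$. Let $g_i$ be $g(\Sigma_i,B)$ with a loop at each node.

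(2) For each $i\le k$, form the two *special* rectangles $E_i\times A^\pm$ and $A\times\{\neg e:e\in E_i\}$, where $E_i$ consists of the members of $A$ that are empty for $\Sigma_i$.

(3) For each $i<k$, let $D_i=q^{(c-1)/(d_i-1)}$. Call a node of $g_i$ *heavy* if its out-degree exceeds $D_i$. Let $\mathcal C_i$ consist of the two special rectangles and, for each heavy node $K$, the rectangle
$$\{e\in A:e\to K\text{ in }g_i\}\times\{f\in A^\pm:K\to f\text{ in }g_i\}.$$

(4) Build a network $N_k$ for $R_k$. Take a copy of $g_k$, join each input to its copy, and join the copy of each $f\in A^\pm$ to output $f$. Add one internal node, with its arcs, for each special rectangle of $R_k$.

(5) Create one common set of inputs and outputs. For each tuple in $\mathcal C_1\times\dots\times\mathcal C_{k-1}$, let $S\times T$ be the intersection of its rectangles. Add a copy of $N_k$ with new internal nodes, attached only to the inputs in $S$ and the outputs in $T$.

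(6) Add a direct arc for each pair of $R_F$ that is not yet connected. Return the ontology given by Proposition 4.

**Theorem 2** (Correctness of **SharedIntersection**): Under the depth bounds of Theorem 1(i), with $k$ and $d$ fixed, the procedure returns in polynomial time a presentation with $O(m^{2-1/c})$ inclusions. □

## 6 Lower Bounds

### 6.1 Relations without Large Rectangles

**Definition 5**: Let $X$ and $Y$ be disjoint sets of classes.

(i) A *family over* $(X,Y)$ consists of hierarchies whose vocabularies pairwise intersect in exactly $X\cup Y$, and in which no class of $X$ occurs on a right-hand side and no class of $Y$ on a left-hand side. Its *relation* is the set of pairs $(x,y)\in X\times Y$ such that $x\sqsubseteq y$ is a common consequence.

(ii) For $a,b\ge1$, a relation is *$(a,b)$-free* iff each of its rectangles $S\times T$ has $|S|\le a$ or $|T|\le b$. □

The next proposition carries the argument of Nechiporuk (1970), Mehlhorn (1979) and Pippenger (1980) from networks to lightweight ontologies.

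**Proposition 5** (Counting): Let $F$ be a family over $(X,Y)$ whose relation $R$ is $(a,b)$-free. If $(W,\Gamma)$ is sound for $F$, then $\Gamma$ implies $x\sqsubseteq y$ for at most $3ab|\Gamma|$ pairs of $R$. In particular, $\mathrm{cost}(F)\ge|R|/(3ab)$.

**Proof**

Let $B$ be the least base for $\Gamma$ in $W$, and let $G$ be the subgraph of $g(\Gamma,B)$ induced by $B$. There is one step inclusion for each restriction with $n\ge2$ that occurs in $\Gamma$. So $G$ has at most $3|\Gamma|$ arcs.

For a node $K$ of $G$, let $S(K)$ be the set of classes of $X$ that reach $K$, and let $T(K)$ be the set of classes of $Y$ that $K$ reaches. By soundness, $S(K)\times T(K)\subseteq R$. Soundness and Definition 5(i) also give $S(x)=\{x\}$ and $T(y)=\{y\}$, and show that no $x\in X$ is empty for $\Gamma$.

Assume that $\Gamma\models x\sqsubseteq y$. By Proposition 2, there is a path $x=K_0,\dots,K_\ell=y$. It lies in $G$, since no arc leads from a negated concept to a member of $B$. Let $j<\ell$ be the largest index with $|S(K_j)|\le a$. Either $K_{j+1}=y$ or $|S(K_{j+1})|>a$, and in both cases $|T(K_{j+1})|\le b$. Charge $(x,y)$ to the arc $(K_j,K_{j+1})$. All pairs charged to this arc lie in $S(K_j)\times T(K_{j+1})$, so there are at most $ab$ of them. □

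Hence, the lower bounds below also hold for sound approximations that retain any fixed positive fraction of the pairs of $R$.

It remains to obtain dense free relations as intersections. No single small hierarchy has such a relation, so each operand will have large rectangles. We arrange that no large rectangle is shared by all operands.

In Sections 6.2 and 6.3, $Q$ is a set of $q$ symbols and $H\subseteq Q\times Q$ is an $(r,r)$-free relation with at least $\delta q^2$ pairs. Classes are named by tuples. Classes on different levels are distinct, and the classes on intermediate levels are private to their hierarchy.

### 6.2 Operands of Bounded Depth

Fix $k,d\ge2$ and let $c=(k-1)(d-1)+1$. For words $u,v$ over $Q$, write $u\sim v$ when every symbol of $u$ is $H$-related to every symbol of $v$. Let $X=Q^{c-1}$ and $Y=Q^c$. We distribute the test $x\sim y$ among $k$ hierarchies.

Split the words into blocks,
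$$x=(\xi_1,\dots,\xi_{d-1}),\qquad y=(\eta_1,\dots,\eta_d,\zeta_1,\dots,\zeta_{k-2}).$$
The blocks $\eta_1$, $\eta_d$ and $\zeta_j$ are single symbols, and all other blocks have length $k-1$. The lengths add up to $c-1$ and $c$, respectively.

(1) For $j\le k-2$, the hierarchy $O_j$ has a private class $[v]$ for each $v\in Q$. Its constraints are $x\sqsubseteq[v]$, whenever $x\sim v$, and $[v]\sqsubseteq y$, whenever the block $\zeta_j$ of $y$ is $v$.

(2) The hierarchy $O_{k-1}$ has levels $0,\dots,d$. For $i<d$, level $i$ consists of all tuples $(\eta_1,\dots,\eta_i;\xi_{i+1},\dots,\xi_{d-1})$. Level 0 is $X$, and level $d$ is $Y$. For $1\le i<d$, it has the constraint
$$(\eta_1,\dots,\eta_{i-1};\xi_i,\dots,\xi_{d-1})\sqsubseteq(\eta_1,\dots,\eta_i;\xi_{i+1},\dots,\xi_{d-1})$$
whenever $\xi_j\sim\eta_i$ for all $j\ge i$. It also has $(\eta_1,\dots,\eta_{d-1})\sqsubseteq y$ whenever $y$ has these blocks.

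(3) The hierarchy $O_k$ is built as in (2), with the blocks taken in the reverse orders $\xi_{d-1},\dots,\xi_1$ and $\eta_d,\dots,\eta_1$.

The last two hierarchies rewrite $x$ into $y$ in opposite directions. No constraint mentions more than $c$ symbols, yet each $\xi_j$ meets each $\eta_i$ in one of the two.

**Theorem 3** (Bounded depth): For fixed $k$ and $d$, this family has size $O(q^c)$, depths at most $2,\dots,2,d,d$, and cost at least $\delta^{c(c-1)}q^{2c-1}/(3r^{2c-1})$. □

### 6.3 Three Operands of Depth Three

Identify $Q$ with $\mathbb Z_q$. Let $X$ and $Y$ be two copies of the set of triples in $Q^3$ with sum zero. Any two coordinates of such a triple determine it.

Let $H_1=H_2=H$, and let $H_3$ be a translate of $H$ in $\mathbb Z_q^2$. For $i=1,2,3$, the hierarchy $O_i$ has private classes $[u]$ and $[u]'$, for $u\in Q$, and the constraints
$$x\sqsubseteq[x_i]\quad(x\in X),\qquad [u]\sqsubseteq[v]'\quad((u,v)\in H_i),\qquad [y_i]'\sqsubseteq y\quad(y\in Y).$$
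Choose the translate $H_3$ that makes the relation of the family largest.

**Theorem 4** (Three operands): This family has size $O(q^2)$, depths at most 3, and cost at least $\delta^3q^4/(3r^4)$. □

### 6.4 Two Operands of Logarithmic Depth

The losses in Theorem 3 grow quickly with the depth, since each level imposes a new test. To keep them polylogarithmic, we let each level contribute a random bit, and we test only the parity of these bits.

Let $X$ and $Y$ be copies of $\{0,1\}^n$, and write $x_{[i,j]}$ for $x_i\dots x_j$. For $1\le i\le n$, take Boolean functions $h_i$ and $h'_i$ of $n+1$ bits. Define, modulo 2,
$$\varphi(x,y)=\sum_{i=1}^n h_i\big(x_{[i,n]},y_{[1,i]}\big),\qquad \varphi'(x,y)=\sum_{i=1}^n h'_i\big(x_{[1,i]},y_{[i,n]}\big).$$

The hierarchy $O_1$ has levels $0,\dots,n$. Level $i$ consists of the tuples $(y_{[1,i]};x_{[i+1,n]};\sigma)$, with $\sigma\in\{0,1\}$. On levels 0 and $n$ we keep only $\sigma=0$, and we identify these levels with $X$ and $Y$. The constraints are
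$$\big(y_{[1,i-1]};x_{[i,n]};\sigma\big)\sqsubseteq\big(y_{[1,i]};x_{[i+1,n]};\sigma+h_i(x_{[i,n]},y_{[1,i]})\big),$$
whenever both classes exist. The hierarchy $O_2$ is the mirror image: it rewrites the positions in the order $n,\dots,1$ and uses $h'_i$ at position $i$.

**Theorem 5** (Two operands): For every $n\ge2$, the functions can be chosen so that $(O_1,O_2)$ has size $O(n2^n)$, depths at most $n$, and cost at least $4^n/(1944\,n^4)$. □

### 6.5 Explicit Instances

Theorem 1 uses random choices. They can be avoided at an arbitrarily small loss in the exponent.

**Corollary 1**: Fix the parameters of Theorem 1 and $\varepsilon>0$. Let $\alpha=2-1/c$ in case (i), and $\alpha=2$ otherwise. Given a sufficiently large $m$, one can construct, deterministically and in time polynomial in $m$, a family of hierarchies of size at most $m$ that meets the depth bounds and has cost $\Omega(m^{\alpha-\varepsilon})$. □

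## 7 Related Work

The intersection operation, the constraint graphs and the application to mediated schemas come from Casanova et al. (2010) and Casanova and Magalhães (2018). The minimization procedure of the latter paper does not introduce new terms.

For two hierarchies, our question is essentially the *join-reachability* problem of Georgiadis, Nikolopoulos and Palios (2010). They ask for a small digraph, with Steiner vertices, that represents the pairs connected in both of two given digraphs on $n$ vertices. They prove a tight $\Theta(n\log n)$ bound for two paths, an $O(n\log^3n)$ bound for two planar digraphs, and upper bounds for general digraphs in terms of path covers. A join-reachability graph is a presentation. So Theorem 5 shows that two digraphs with $O(n)$ vertices and arcs may require $\Omega(n^2/\log^6n)$ arcs.

Networks are also known as rectifier networks or OR-circuits; see Jukna and Sergeev (2013). In that language, Theorem 5 says that the entrywise product of two Boolean matrices can nearly square their OR-complexity. Two earlier results have consequences for intersection, although they were stated for other purposes.

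First, Find et al. (2013) observe that a block-diagonal matrix with $q$ copies of a $q\times q$ matrix has $q$ times the complexity of one copy. Such a matrix is the entrywise product of two matrices with networks of size $O(q^2)$, of depths 2 and 3. A random block then gives the bound $\Omega(m^{3/2}/\log m)$ mentioned in the introduction. For these depths, this bound on networks has the same exponent as ours and a better logarithmic factor. We know of no earlier exponent above $3/2$ for two operands.

Second, Sergeev (2014), following work of Katz (2012) and of Jukna and Sergeev (2013), exhibits a nearly quadratic gap between a matrix and its complement. In the algebra, this concerns difference. His matrix relates two pairs of symbols when they span a rectangle of a free relation, and our relation $x\sim y$ extends that idea to longer words. His matrix can be read as an intersection of four operands of depth 3, which gives the exponent 2 in that case. Theorem 4 lowers four to three, and Theorem 2 shows that two do not suffice at any fixed depth.

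The layered graphs of Sections 6.2 and 6.4 are variants of the butterfly network. Separating nodes by degree, as in Section 5.2, is a standard device; see, for example, Alon, Yuster and Zwick (1997). Find et al. (2013) also exclude rectangles by using the independence of the entries of small submatrices. To our knowledge, the use of two opposite rewriting orders to obtain a free intersection, and the classification in Theorem 1, are new.

## 8 Conclusions

We showed that the quadratic output of the intersection procedure for lightweight ontologies can be improved by at most a polylogarithmic factor in the worst case, even with auxiliary classes and properties. For a fixed number of operands with depth bounds of at least 2, a polynomial improvement is possible exactly when the second deepest operand has bounded depth and all but the two deepest have depth at most 2. In that case, **SharedIntersection** attains the optimal exponent.

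We leave open the exact powers of the logarithm. For two unrestricted operands, the worst-case cost lies between $\Omega(m^2/\log^6m)$ and $O(m^2/\log m)$.

## Appendix

**Proof of Theorem 2** (Correctness of **SharedIntersection**)

(a) *Correctness.* By Proposition 2, $N_k$ is a network for $R_k$, and each member of $\mathcal C_i$ is a rectangle of $R_i$. A path cannot pass from one copy of $N_k$ to another, because the copies share only inputs and outputs. So Step (5) connects exactly the pairs of $R_k$ that lie in some member of $\mathcal C_i$ for every $i<k$. All these pairs are in $R_F$, and Step (6) connects the others. Hence, Proposition 4 applies.

(b) *Arcs added in Step (5).* We have $|B|\le2m$. So $g_i$ has at most $4m$ nodes and at most $2(m+2m)+4m=M$ arcs, including the loops. In particular, $N_k$ has $O(M)$ arcs.

There are at most $M/D_i$ heavy nodes in $g_i$, and $D_i\le M$. Thus, $|\mathcal C_i|\le3M/D_i$. For $i\le k-2$, we have $D_i=q^{c-1}$, whereas $D_{k-1}=q^{k-1}$. Since $M=q^c$, the number of tuples is at most
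$$3^{k-1}\,q^{k-2}\,q^{c-(k-1)}=3^{k-1}q^{c-1}.$$
Therefore, Step (5) adds $O(q^{2c-1})$ arcs.

(c) *Arcs added in Step (6).* Let $(e,f)$ receive a direct arc. For some $i<k$, this pair is in $R_i$ but in no member of $\mathcal C_i$. By Proposition 2, $e\to f$ in $g_i$. By the depth bound and the loops, there is a walk from $e$ to $f$ with exactly $d_i$ arcs. It has no heavy node, since otherwise the rectangle of that node would contain $(e,f)$.

A walk without heavy nodes has at most $M$ choices for its first arc and at most $D_i$ for each later one. So there are at most $MD_i^{d_i-1}=q^{2c-1}$ such walks, and Step (6) adds at most $(k-1)q^{2c-1}$ arcs.

Finally, $q^{2c-1}=M^{2-1/c}$. Implication of lightweight inclusions is decidable in polynomial time (Artale et al., 2009; Casanova et al., 2010), so all steps take polynomial time. □

**Proof of Theorem 3** (Bounded depth)

(a) *Size and depth.* For $1\le i<d$, a constraint of $O_{k-1}$ that enters level $i$ is determined by the blocks $\eta_1,\dots,\eta_i,\xi_i,\dots,\xi_{d-1}$. Their total length is
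$$1+(i-1)(k-1)+(d-i)(k-1)=c.$$
A constraint that enters level $d$ is determined by $y$. So $O_{k-1}$ has at most $dq^c$ constraints, and each level has at most $q^c$ classes. The same holds for $O_k$, because the block lengths are symmetric under reversal. Every other operand has at most $2q^c$ constraints and $q$ private classes. The depth bounds follow from the numbers of levels.

(b) *The relation.* For $j\le k-2$, the hierarchy $O_j$ implies $x\sqsubseteq y$ iff $x\sim\zeta_j$. In $O_{k-1}$, the words $x$ and $y$ determine the only possible path between them. This path exists iff $\xi_j\sim\eta_i$ whenever $i\le j$. The reversal replaces $j$ by $d-j$ and $i$ by $d+1-i$. So $O_k$ implies $x\sqsubseteq y$ iff $\xi_j\sim\eta_i$ whenever $i\ge j+1$. Hence, the relation of the family is $R=\{(x,y):x\sim y\}$.

(c) *Density.* Let $\nu(x)$ be the fraction of symbols $v$ with $x\sim v$, and let $\mu(v)$ be the fraction of symbols $u$ with $(u,v)\in H$. For uniformly chosen $x$ and $v$, two applications of convexity give
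$$\mathbb E\,\nu(x)=\mathbb E\big[\mu(v)^{c-1}\big]\ge\delta^{c-1},\qquad \frac{|R|}{q^{2c-1}}=\mathbb E\big[\nu(x)^c\big]\ge\delta^{c(c-1)} .$$

(d) *Rectangles.* Let $S\times T\subseteq R$. Let $S^\circ$ and $T^\circ$ be the sets of symbols that occur in the words of $S$ and $T$. Then $S^\circ\times T^\circ\subseteq H$, so $|S^\circ|\le r$ or $|T^\circ|\le r$. Hence, $R$ is $(r^{c-1},r^c)$-free, and Proposition 5 gives the bound. □

**Proof of Theorem 4** (Three operands)

The size and depth bounds are immediate. The relation $R$ consists of the pairs with $(x_i,y_i)\in H_i$ for $i=1,2,3$. The first two conditions hold for $|H|^2\ge\delta^2q^4$ pairs. Each of these satisfies the third condition for a fraction at least $\delta$ of the $q^2$ translations. So the best translate gives $|R|\ge\delta^3q^4$.

Assume that $S\times T\subseteq R$, with $|S|,|T|>r^2$. Let $S_i$ and $T_i$ be the projections on coordinate $i$. Since two coordinates determine a triple, at most one index has $|S_i|\le r$, and at most one has $|T_i|\le r$. For a remaining index, $S_i\times T_i$ is a rectangle of $H_i$ with both sides larger than $r$. This is impossible, since translation preserves freeness. Hence, $R$ is $(r^2,r^2)$-free, and Proposition 5 gives the bound. □

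**Proof of Theorem 5** (Two operands)

Each level has at most $2^{n+1}$ classes, and each class is the left-hand side of at most two constraints of each hierarchy. This gives the size and depth bounds. The words $x$ and $y$ determine the only possible path between them in $O_1$, and it exists iff $\varphi(x,y)=0$. The same holds for $O_2$ and $\varphi'$. So the relation of the family is
$$R=\{(x,y):\varphi(x,y)=\varphi'(x,y)=0\}.$$
Choose all values of all functions $h_i$ and $h'_i$ independently and uniformly. Let $r=3n$.

(a) *Density.* Each pair is in $R$ with probability $1/4$, and $|R|\le4^n$. Hence, $|R|\ge4^n/8$ with probability at least $1/8$.

(b) *Projections of rectangles.* Fix $i$. Fix also $r$ words $x$ with distinct suffixes $x_{[i,n]}$, and $r$ words $y$ with distinct prefixes $y_{[1,i]}$. The $r^2$ values $\varphi(x,y)$ use distinct values of $h_i$. After conditioning on all the other functions, they are independent and uniform. So they all vanish with probability $2^{-r^2}$. The same holds for $\varphi'$, with distinct $x_{[1,i]}$ and distinct $y_{[i,n]}$.

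The probability that any of these events occurs is at most
$$2n\cdot2^{2nr}\cdot2^{-r^2}=2n\,2^{-3n^2}<1/8 .$$
We may therefore fix functions for which none occurs and $|R|\ge4^n/8$.

Write $S_{[i,j]}=\{x_{[i,j]}:x\in S\}$, and likewise for $T$. For every rectangle $S\times T$ of $R$ and every $1\le i\le n$, we then have:

(1) $|S_{[i,n]}|\le r$ or $|T_{[1,i]}|\le r$.

(2) $|S_{[1,i]}|\le r$ or $|T_{[i,n]}|\le r$.

(c) *Rectangles.* Let $S\times T$ be a nonempty rectangle of $R$. Let $i\in\{0,\dots,n\}$ be the largest index with $|T_{[1,i]}|\le r$. It exists, since $T_{[1,0]}$ contains only the empty word. If $i<n$, then (1), applied to $i+1$, gives $|S_{[i+1,n]}|\le r$.

Case 1: $i=n$. Then $|T|\le r$.

Case 2: $i=0$. Then $|S|\le r$.

Case 3: $0<i<n$. Apply (2) to $i$. If $|S_{[1,i]}|\le r$, then $|S|\le|S_{[1,i]}|\cdot|S_{[i+1,n]}|\le r^2$. If $|T_{[i,n]}|\le r$, then $|T|\le|T_{[1,i]}|\cdot|T_{[i,n]}|\le r^2$.

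Hence, $R$ is $(r^2,r^2)$-free. By Proposition 5, the cost is at least $4^n/(24r^4)=4^n/(1944\,n^4)$. □

**Proof of Theorem 1** (Size of the intersection)

(a) *Upper bounds.* Case (i) is Theorem 2. Lupanov (1956) proved that every relation between two sets of at most $N$ elements has a network with $O(N^2/\log N)$ arcs. Since $|A^\pm|\le4m$, Proposition 4 gives the upper bound in cases (ii) and (iii).

(b) *Choice of $H$.* Let $q\ge2$ and $r=\lceil2\log q\rceil$. A uniformly random subset of $Q\times Q$ has at least $q^2/2$ pairs with probability at least $1/2$. It fails to be $(r,r)$-free with probability at most
$$q^{2(r+1)}2^{-(r+1)^2}\le2^{-(r+1)}<1/2 .$$
So there is an $(r,r)$-free $H$ with $\delta=1/2$.

(c) *Lower bounds.* In case (i), apply Theorem 3 with $q=\Theta(m^{1/c})$. In case (ii), apply Theorem 4 with $q=\Theta(m^{1/2})$ to obtain the last three operands. In case (iii), apply Theorem 5 with $2^n=\Theta(m/\log m)$ to obtain the last two.

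In cases (ii) and (iii), fill the remaining positions with hierarchies of the form $x\sqsubseteq Z_i\sqsubseteq y$, as in Example 1. They have depth 2, add $O(|X|+|Y|)$ each to the size, and leave the relation unchanged. In all cases, choose the constants so that the total size is at most $m$. Substituting these parameters gives the stated bounds. □

**Proof of Corollary 1**

Kollár, Rónyai and Szabó (1996) prove the following. Let $\ell$ be a prime power, $s\ge2$ and $q=\ell^s$. Relate $u,v\in\mathbb F_q$ when the norm of $u+v$ over $\mathbb F_\ell$ is 1. Then any $s$ distinct elements have at most $s!$ common neighbors.

Each element has $(q-1)/(\ell-1)\ge q^{1-1/s}$ neighbors. So this relation can serve as $H$, with $r=s!$ and $\delta=q^{-1/s}$, and it can be built in time polynomial in $q$. For fixed $s$, taking $\ell$ to be a power of 2 gives a value of $q$ within a constant factor of any target.

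Theorems 3 and 4 then give costs $\Omega(m^{2-1/c-(c-1)/s})$ and $\Omega(m^{2-3/(2s)})$. The translate in Theorem 4 is found by trying all $q^2$ possibilities. A large enough $s$ settles cases (i) and (ii), with the same padding as above. Case (iii) follows from case (i), applied with a large enough finite $d$. □
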